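# Distributed Estimation with One-Bit Receivers over Hidden Markovian Switching Links: Minimax Rates and a Sharp Activation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how channel noise and Markovian switching jointly limit distributed estimation from binary measurements when link failures cannot be observed. Every receiver is a comparator, which keeps producing bits from noise while its link is down. The directed links follow independent two-state Markov chains with nonnegative correlation and known parameters. Signals have bounded amplitude, noises are i.i.d. in time and nondegenerate, and each sensor's deterministic regressors persistently excite a subspace.

An explicit effective rate $\mu$ is attached to each link. On every digraph, the minimax mean-square error at time $k$ over all algorithms is of order $1/k+\exp(-\Theta(k\mu^*))$, where $\mu^*$ is a bottleneck of these rates. For fixed noise and mean burst length, a link available a fraction $\pi\to0$ of the time has $\mu$ of order $\pi^{\min\{\kappa,2\}}$, with an extra logarithm at $\kappa=2$. The exponent $\kappa>1$ depends on both the burst length and the noise law. Outside logarithmic transition windows, the local minimax error is asymptotically the Cramér–Rao bound of the sensors connected by fast links, provided they jointly excite the parameter. Finally, a link that switches on with probability proportional to $k^{-\beta}$ can support consistent estimation exactly when $\beta\le\max\{1/2,1/\kappa\}$.

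## 1. Introduction

### 1.1 Background and Motivations

Low-cost sensor networks use comparators both to measure and to receive, and their links fail in bursts. Wang, Guo, Zhao and Zhang (2024) brought these features together. They obtained mean-square error $O(1/k)$ from binary measurements and noisy one-bit messages over Markovian switching digraphs, and examined the influence of noise and switching. Their sufficient gain is inversely proportional to the link availability and to a lower bound on the noise density.

Two questions remain. First, a sufficient gain for one algorithm does not show what noise and switching cost the best algorithm. Second, their receivers know their current neighbors. This is an additional, noiseless bit that a comparator does not supply: when a link is down, the comparator thresholds noise, and its output looks like a message.

### 1.2 Related literature

**Estimation with observed link states.** Kar, Moura and Ramanan (2012) treat quantized messages over randomly failing links. Ke et al. (2025) reduce the average bit rate to zero. Wang, Zhao, Zhang and Johansson (2025) handle receivers that cannot tell a lost packet from an untriggered one. In these works the receiver knows whether a message has arrived. Liu et al. (2026) attain the Cramér–Rao bound in recursive identification under one-bit communication. Observations that may consist of noise alone go back to Nahi (1969), in centralized filtering.

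**Signals present at hidden times.** A single link here is a burst-noise channel (Gilbert, 1960). In the symmetric case its capacity is known as a limit (Mushkin and Bar-David, 1989). Square-summability criteria for hidden signals appear in Kakutani (1948) and Harris and Keane (1997). Boundaries that depend on signal strength appear in Levin, Pemantle and Peres (2001) and Donoho and Jin (2004).

The exponent $\kappa$ below is the tail index of Kesten (1973) and Goldie (1991), applied to the statistic of Shiryaev (1963). For a constant input, the divergence rate studied here is a Lyapunov exponent of the type considered by Derrida and Hilhorst (1983), who predicted a term with this exponent. Genovese, Giacomin and Greenblatt (2017) and Havret (2019) prove parts of their prediction. The exponent itself is therefore not new. The present problem requires two-sided bounds that are uniform in the link parameters and allow inputs chosen with feedback.

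### 1.3 Main contribution

The following holds under Assumptions 1–4, which are summarized in the abstract.

- **Problem aspect.** No sensor observes any link state. The lower bounds cover all algorithms, including interactive ones, on arbitrary digraphs with independent links.
- **Algorithm aspect.** An on–off signaling scheme with a burst detector matches the lower bounds, up to constant factors in the error and in its exponent.
- **Result aspect.** The paper gives the minimax error at every time, its exact leading constant outside transition windows, and a necessary and sufficient condition for consistency under decreasing link activity. At small fixed availability, the best switching speed is an intermediate one.

Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the results, which Section 5 proves. Sections 6 and 7 contain an example and concluding comments.

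*Notations.* $X\lesssim Y$ means $X\le cY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. For a single link, constants depend only on the number $\nu$ in Assumption 4. For the network, they may also depend on the measurement model, including $m$ and $n$. Unless stated otherwise, they do not depend on $k$, the graph, or the link parameters.

## 2. Problem formulation

### 2.1 Graph Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,m\}$. The link $e=(j,i)$ carries signals from $j$ to $i$. Its state $a_{k,e}\in\{0,1\}$ is a Markov chain with
$$
\mathbb P(a_{k,e}=1\mid a_{k-1,e}=0)=p_e,\qquad \mathbb P(a_{k,e}=0\mid a_{k-1,e}=1)=r_e .
$$
The topology at time $k$ consists of the links in state 1. A run of ones is a *burst*, with mean length $1/r_e$. The *availability* is $\pi_e=p_e/(p_e+r_e)$, and $p_e+r_e$ is the *switching speed*. The case $p_e+r_e=1$ gives i.i.d. failures, and $p_e=1$, $r_e=0$ gives a permanent link.

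### 2.2 System Description

Sensor $j$ measures the unknown $\theta\in\mathbb R^n$ through
$$
s_{k,j}=I_{\{\phi_{k,j}^T\theta+d_{k,j}\le C_j\}} .
$$
It broadcasts a signal $x_{k,j}\in[-A,A]$. For every link $e=(j,i)$ and at every time, sensor $i$ obtains
$$
z_{k,e}=I_{\{a_{k,e}x_{k,j}+\omega_{k,e}\le C_e\}} . \tag{1}
$$
When $a_{k,e}=1$, this is the channel of Wang et al. (2024).

An *algorithm* chooses $x_{k,j}$ from the bits that sensor $j$ has measured and received before time $k$. It chooses the estimate $\theta_{k,i}$ from those of sensor $i$ up to time $k$. It may be randomized, and it may use the graph, the link parameters and the noise laws.

### 2.3 Assumptions

**Assumption 1.** The link chains are independent, with $p_e>0$ and $p_e+r_e\le1$. Their initial states are arbitrary and unknown.

**Assumption 2.** The regressors are deterministic and bounded. For each $j$ there is a known subspace $\mathcal X_j$, with orthogonal projector $\Pi_j$, that contains all $\phi_{k,j}$. For some integer $h$ and some $\delta_\phi>0$,
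$$
\sum_{l=k}^{k+h-1}\phi_{l,j}\phi_{l,j}^T\ge\delta_\phi^2\,\Pi_j\qquad\text{for all }k,j .
$$
A set $U\subseteq\mathcal V$ is called *exciting* if $\sum_{j\in U}\mathcal X_j=\mathbb R^n$.

**Assumption 3.** The parameter lies in a known compact convex set $\Omega$ with nonempty interior.

**Assumption 4.** All noise variables are independent of each other and of the link states. The distribution function $F_j$ of $d_{k,j}$ has a positive Lipschitz density. The distribution function $G_e$ of $\omega_{k,e}$ satisfies, for some $\nu>0$,
$$
\nu\le G_e(C_e-A)<G_e(C_e+A)\le1-\nu .
$$

The last condition says that no admissible signal makes a link noiseless. Arbitrarily weak signals are allowed. The aim is to find the smallest error that any algorithm can achieve.

## 3. Algorithm Design

Fix a link, drop its index, and put $q=1-r$. Define
$$
g(x)=G(C-x),\qquad g_0=g(0),\qquad \Delta(x)=g(x)-g_0,\qquad \delta=\max_{x=\pm A}|\Delta(x)| .
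$$
Write $\mathbb P_0,\mathbb E_0$ for the *noise law*, under which the outputs are independent Bernoulli$(g_0)$ variables. The likelihood ratio of one output of an active link is
$$
L_x(1)=\frac{g(x)}{g_0},\qquad L_x(0)=\frac{1-g(x)}{1-g_0}.
$$
Set
$$
M(s)=\max_{x=\pm A}\mathbb E_0L_x^s,\qquad \kappa=\sup\{s\ge1:\ q^sM(s)\le1\}\in[1,\infty]. \tag{2}
$$
The function $\psi(s)=\ln(q^sM(s))$ is convex, and $\psi(1)=\ln q$. Hence $\psi\le0$ on $[1,\kappa]$, and $\kappa>1$ exactly when $r>0$.

For $u\ge0$ define
$$
w_s(u)=\int_0^1\min\{1,(u/y)^{s-1}\}\,dy,\qquad w_\infty(u)=\min\{u,1\}.
$$
The **effective rate** of the link is
$$
\boxed{\ \mu=\min\{\delta^2,\ p+r\}\cdot\pi\cdot w_\kappa(\pi).\ } \tag{3}
$$
For $0<u\le1$, integration gives
$$
w_s(u)=u+\frac{u^{s-1}-u}{2-s}\quad(s\ne2),\qquad w_2(u)=u\Big(1+\ln\frac1u\Big). \tag{4}
$$

Given inputs $x_t$ and outputs $z_t$, put $L_t=L_{x_t}(z_t)$. The conditional probability $\gamma_t$ that the link is on at time $t$, given the earlier outputs, obeys
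$$
\gamma_{t+1}=p+(1-p-r)\frac{\gamma_tL_t}{1+\gamma_t(L_t-1)} . \tag{5}
$$
The likelihood ratio of the outputs against the noise law is
$$
\Lambda_k=\prod_{t\le k}\big(1+\gamma_t(L_t-1)\big)=\sum_{a}\mathbb P(a)\prod_{t\le k}L_t^{a_t}, \tag{6}
$$
where the sum runs over state paths.

**Sending one bit.** Let $x^*\in\{\pm A\}$ attain $M(\kappa)$ if $1<\kappa\le3$, and attain $\delta$ otherwise. During a block of $B$ steps the sender transmits $x^*$ for a 1, and transmits $0$ for a 0. Put $\varepsilon_0=2^{-16}$.

- If $\pi\le1/4$ and $\kappa\le3$, the receiver runs (5) for the input $x^*$ and a uniform initial state. It reads 1 when $\Lambda_B>\varepsilon_0/2$.
- Otherwise it reads 1 when $\sum_{t\le B}(z_t-g_0)/\Delta(x^*)>\pi B/4$.

Lemma 4.2 supplies $B$.

Let $U_i(\bar\mu)$ consist of $i$ and all sensors with a directed path to $i$ whose links satisfy $\mu_e\ge\bar\mu$. Write $P_{l,j}(\vartheta)=F_j(C_j-\phi_{l,j}^T\vartheta)$.

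**Algorithm 1.** The parameters are a target $i$, a horizon $k$, a fraction $\eta\in(0,1/4]$ and a level $\bar\mu$. Put $k_0=\lfloor\eta k\rfloor$ and $U=U_i(\bar\mu)$.

1. *Local estimation.* Each $j\in U$ finds a minimizer $\vartheta_j$ over $\Omega$ of the convex function with gradient $\sum_{l\le k_0}\phi_{l,j}(s_{l,j}-P_{l,j}(\vartheta))$. With $P=P_{l,j}(\vartheta_j)$ and sums over $k_0<l\le k-k_0$, it forms the classical one-step statistics
$$
H_j=\frac1k\sum_l\frac{\nabla P\,\nabla P^T}{P(1-P)},\qquad v_j=H_j\vartheta_j+\frac1k\sum_l\frac{\nabla P\,(s_{l,j}-P)}{P(1-P)} .
$$

2. *Communication.* Let $\bar B$ be the largest block length among links with $\mu_e\ge\bar\mu$, and let $J=\lfloor k_0/(m^2\bar B)\rfloor$. The entries of $H_j$ and $v_j$ are bounded, and each is rounded to $\lfloor J/(6n^2+6n)\rfloor$ bits. The last $k_0$ steps are divided into $m^2$ slots, one for each hop of each message toward $i$. Every hop uses a binary code with length $J$, distance greater than $J/4$, and at least $2^{J/6}$ words. Such a code exists by the Gilbert–Varshamov bound. Each code symbol occupies one block, and the receiver decodes to a nearest codeword.

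3. *Fusion.* Sensor $i$ sums its own and the received statistics to get $\hat H$ and $\hat v$. It outputs the projection of $\hat H^{-1}\hat v$ onto $\Omega$, or any point of $\Omega$ if $\hat H$ is singular.

Each sensor uses only its own regressors, but stores its measurements. Serving all targets at once multiplies the number of slots by $m$.

## 4. Main results

### 4.1 Notation

The Fisher information of a set $U$ is
$$
\mathcal I_{k,U}(\theta)=\sum_{j\in U}\sum_{l\le k}\frac{\nabla P_{l,j}\nabla P_{l,j}^T}{P_{l,j}(1-P_{l,j})}(\theta).
$$
The *bottleneck rate* of sensor $i$ is
$$
\mu_i^*=\sup\{\bar\mu>0:\ U_i(\bar\mu)\text{ is exciting}\}\in[0,\infty],
$$
with $\sup\emptyset=0$. Its *minimax error* is
$$
\mathcal R_{k,i}=\inf\,\sup\,\mathbb E\|\theta_{k,i}-\theta\|^2 .
$$
The infimum is over all algorithms, and the supremum is over $\theta\in\Omega$ and the initial link states.

### 4.2 Convergence properties

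The first two lemmas show that $1/\mu$ is, up to constants, the time needed to tell a hidden link from noise.

**Lemma 4.1.** Let a link satisfy Assumptions 1 and 4, and form $\Lambda_k$ with the initial state $a_0=0$. Suppose that, for some filtration, the inputs are predictable and each output is Bernoulli$(g_0)$ given the past. Then
$$
D_k:=-\mathbb E_0\ln\Lambda_k\lesssim k\mu .
$$

**Lemma 4.2.** Under Assumptions 1 and 4, there is a block length $B\lesssim1/\mu$ for which either bit is misread with probability at most $\varepsilon_0$, whatever the link state before the block.

The next lemma bounds the error of the algorithm.

**Lemma 4.3.** Let Assumptions 1–4 hold, let $U=U_i(\bar\mu)$ be exciting, and let $\eta k\ge h$. Then Algorithm 1 satisfies
$$
\big(\mathbb E\|\theta_{k,i}-\theta\|^2\big)^{1/2}\le(1+c\eta)\big(\operatorname{tr}\mathcal I_{k,U}(\theta)^{-1}\big)^{1/2}+\frac{c}{\eta k}+c\,e^{-\eta k\bar\mu/c}.
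$$
This remains true if the chains of different links are dependent.

**Theorem 4.1 (minimax rate).** Under Assumptions 1–4, for every digraph, every sensor $i$ and every $k\ge1$,
$$
c_1\Big(\frac1k+e^{-c_2k\mu_i^*}\Big)\ \le\ \mathcal R_{k,i}\ \le\ c_3\Big(\frac1k+e^{-c_4k\mu_i^*}\Big).
$$
The positive constants depend only on $\nu$ and the measurement model.

**Remark 4.1 (availability).** Fix the channel and $r>0$, and let $\pi\to0$. By (3) and (4), with constants now depending on the link,
$$
\mu\asymp\begin{cases}\pi^{\kappa},&\kappa<2,\\ \pi^2\ln(1/\pi),&\kappa=2,\\ \pi^2,&\kappa>2.\end{cases}
$$
The transition occurs at $(1-r)^2M(2)=1$. For shorter bursts, counting ones is order-optimal. For longer bursts, the receiver does better by recognizing a few exceptionally long ones. With observed link states the effective rate is $\pi\min\{\delta^2,p+r\}$ (Remark 5.1). Thus $w_\kappa(\pi)$ is the price of not observing the topology.

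**Remark 4.2 (switching speed).** Fix the channel and a small $\pi$, and vary $p+r$. Lemma 5.1 gives $\mu\asymp\delta^2(\kappa-1)\pi^\kappa$ when $\kappa\le3/2$, and $\mu\lesssim\delta^2\pi^{3/2}$ otherwise. The largest effective rate is therefore of order
$$
\delta^2\pi/\ln(1/\pi),
$$
and it is reached at a mean burst length of order $\delta^{-2}\ln(1/\pi)$. Faster switching hides the bursts, while slower switching makes them too rare.

**Theorem 4.2 (exact constant).** Let Assumptions 1–4 hold with a fixed graph, measurement model and $\nu$, and let the link parameters depend on the horizon $k\to\infty$. Suppose that every link is either *fast*, meaning $k\mu_e/\ln k\to\infty$, or *slow*, meaning $k\mu_e\to0$.

Let $U$ consist of $i$ and the sensors that reach it through fast links, and suppose $U$ is exciting. Then, for every interior point $\theta_0$ of $\Omega$,
$$
\inf\ \sup_{\|\theta-\theta_0\|\le k^{-1/4}}\mathbb E\|\theta_{k,i}-\theta\|^2=(1+o(1))\operatorname{tr}\mathcal I_{k,U}(\theta_0)^{-1},
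$$
where the supremum also covers the initial link states.

For fixed link parameters all links are fast. The centralized Cramér–Rao bound is then attained whenever $\mathcal V$ is exciting and every sensor has a path to $i$.

The last theorem concerns links that become steadily less active.

**Theorem 4.3 (activation threshold).** Let Assumptions 1–4 hold with $r_e>0$, and replace $p_e$ by a known nonincreasing sequence $p_{k,e}\in(0,1-r_e]$. Put $\lambda_{k,e}=p_{k,e}\,w_{\kappa_e}(p_{k,e})$, and call $e$ *lasting* if $\sum_k\lambda_{k,e}=\infty$.

(i) Some algorithm satisfies $\mathbb E\|\theta_{k,i}-\theta\|^2\to0$ for all $\theta$ and all initial states if and only if $i$ and the sensors that reach it through lasting links form an exciting set.

(ii) Suppose $\mathcal V$ is exciting and every sensor reaches $i$ through links with $k\lambda_{k,e}/\ln k\to\infty$. Then algorithms indexed by the horizon attain error at most $(1+o(1))\operatorname{tr}\mathcal I_{k,\mathcal V}(\theta)^{-1}$.

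If $p_{k,e}=p_{1,e}k^{-\beta}$, the link is lasting exactly when
$$
\beta\le\beta_e^*:=\max\{1/2,\ 1/\kappa_e\},
$$
and it meets the condition of (ii) when $\beta<\beta_e^*$.

## 5. Proofs of the main results

Four auxiliary lemmas come first.

**Lemma 5.1.**

(a) Let $|x|\le A$, $s\in[1,3]$, $\gamma\in[0,1]$ and $Z=1+\gamma(L_x-1)$. Then $\mathbb E_0L_x^s\le M(s)$, and
$$
\mathbb E_0L_x^s-1\asymp(s-1)\Delta(x)^2,\qquad -\mathbb E_0\ln Z\asymp1-\mathbb E_0\sqrt Z\asymp\gamma^2\Delta(x)^2 .
$$

(b) If $1<\kappa\le3$, then $q\gtrsim1$ and $r\asymp(\kappa-1)\delta^2$. If $\kappa>3$, then $r\gtrsim\delta^2$. In all cases $|\Delta(x^*)|\asymp\delta$.

(c) The function $w_s$ is nondecreasing, and it is concave for $s\le2$. It satisfies $w_s(bu)\le b\,w_s(u)$ for $b\ge1$, and $w_s(bu)\ge b^{s-1}w_s(u)$ for $b\le1$. For $2<s\le3$ and $u\le1$,
$$
w_s(u)\gtrsim\min\{w_2(u),\ u/(s-2)\}.
$$

(d) The effective rate satisfies
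$$
\mu\asymp\begin{cases}\min\{\delta^2,p\},&\pi>1/4,\\ \delta^2\pi^2,&\pi\le1/4,\ \kappa>3,\\ p\,w_\kappa(\pi),&\pi\le1/4,\ \kappa\le3.\end{cases}
$$

**Proof.** (a) The moment $\mathbb E_0L_x^s$ is convex in $g(x)$, which is monotone in $x$. Its maximum is therefore at $x=\pm A$. The variable $L_x$ lies in $[\nu,1/\nu]$, has mean 1, and has variance $\Delta(x)^2/(g_0(1-g_0))$. Second-order Taylor expansion at 1 gives the remaining estimates.

(b) By (a), $\ln M(s)\asymp(s-1)\delta^2$ on $[1,3]$. Insert this into $-\kappa\ln q=\ln M(\kappa)$ in the first case, and into $-3\ln q\ge\ln M(3)$ in the second. If $x^*$ attains $M(\kappa)$, then $(\kappa-1)\Delta(x^*)^2\asymp(\kappa-1)\delta^2$.

(c) The bound for $b\ge1$ follows by substituting $y=by'$. The last bound follows from (4) and $1-e^{-t}\gtrsim\min\{t,1\}$. The other properties hold for the integrand.

(d) If $\pi>1/4$, then $w_\kappa(\pi)\asymp1$ and $p+r\asymp p$. If $\kappa>3$, then $r\gtrsim\delta^2$ and $\pi\le w_\kappa(\pi)\le2\pi$. In the last case $p+r\asymp r\lesssim\delta^2$, and $\pi(p+r)=p$. ∎

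The next three lemmas allow a time-dependent probability $p_t\le1-r$ of switching on between times $t-1$ and $t$. For $r>0$, (5) gives $p_t\le\gamma_t\le q$, and the odds $R_t=\gamma_t/(1-\gamma_t)$ satisfy
$$
R_{t+1}=\frac{qR_tL_t+p_{t+1}}{1-p_{t+1}+rR_tL_t}. \tag{7}
$$
The right side is nondecreasing in $R_t$, because $p_{t+1}+r\le1$.

**Lemma 5.2 (upper bound for the filter).** In the setting of Lemma 4.1, let $r>0$. Put $b_t=2p_t$ if $p_t\le r/3$, and $b_t=1/r$ otherwise. Let $\sigma_t=\sum_{l=0}^{t-1}q^lb_{t-l}$. Then
$$
D_k\lesssim\sum_{t\le k}b_t\,w_s(\sigma_t)\qquad\text{for }1<s\le\min\{\kappa,2\}. \tag{8}
$$
If $\kappa>2$, then also
$$
D_k\lesssim\frac{\delta^2}{r\min\{\kappa-2,1\}}\sum_{t\le k}b_t\sigma_t . \tag{9}
$$

**Proof.** We first check that $R_{t+1}\le qR_tL_t+b_{t+1}$. If $p_{t+1}>r/3$, this follows from $R_{t+1}\le q/r$. Otherwise $p_{t+1}\le1/4$, and there are two possibilities.

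- If $rR_tL_t\ge p_{t+1}$, the denominator of (7) is at least 1.
- If not, then $R_tL_t<1/3$, so the numerator is at most $7/12$. Dividing it by $1-p_{t+1}$ adds at most $p_{t+1}$.

Likewise $R_1\le b_1$. Hence $R_t\le S_t$, where $S_1=b_1$ and $S_{t+1}=qS_tL_t+b_{t+1}$. We have $\mathbb E_0S_t=\sigma_t$. Lemma 5.1(a) gives
$$
D_k\lesssim\sum_{t\le k}\mathbb E_0\big[\Delta(x_t)^2\min\{S_t,1\}^2\big]. \tag{10}
$$

Define the Lyapunov function
$$
V(u)=\int_0^1y\,V_y(u)\,dy,\qquad V_y(u)=\min\{(u/y)^s,\ (u/y)^{1/2}\}.
$$
Fix any admissible input $x$. For $u<y$,
$$
\mathbb E_0V_y(quL_x)\le q^sM(s)(u/y)^s\le V_y(u).
$$
For $u\ge y$,
$$
\mathbb E_0V_y(quL_x)\le(u/y)^{1/2}\,\mathbb E_0\sqrt{L_x}\le V_y(u)-c\Delta(x)^2 .
$$
Integrating over $y$ gives
$$
\mathbb E_0V(quL_x)\le V(u)-\tfrac c2\Delta(x)^2\min\{u,1\}^2 . \tag{11}
$$
Moreover $yV_y'(u)\le2\min\{1,(u/y)^{s-1}\}$, so
$$
V(S_{t+1})\le V(qS_tL_t)+2b_{t+1}w_s(S_{t+1}),\qquad V(S_1)\le2b_1w_s(S_1).
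$$
Combine this with (11), sum over $t$, and use $V\ge0$. The right side of (10) is then at most a constant times $\sum_{t\le k}b_t\mathbb E_0w_s(S_t)$. Jensen's inequality proves (8).

Now let $\kappa>2$. Since $(u+b)^2\le u^2+2b(u+b)$,
$$
\mathbb E_0S_{t+1}^2\le e^{\psi(2)}\,\mathbb E_0S_t^2+2b_{t+1}\sigma_{t+1}.
$$
Put $s'=\min\{\kappa,3\}$. Convexity of $\psi$ and $\psi(s')\le0$ give
$$
\psi(2)\le\frac{s'-2}{s'-1}\ln q\le-\frac{r(s'-2)}2 .
$$
Thus $1-e^{\psi(2)}\gtrsim r(s'-2)$. Summing the second-moment recursion and using (10) proves (9). ∎

**Lemma 5.3 (lower bound for the filter).** Let $1<\kappa\le3$. Run (5) with input $x^*$ on outputs drawn from $\mathbb P_0$, starting from any initial distribution. Time splits into i.i.d. cycles of mean length $\lesssim\delta^{-2}$, carrying i.i.d. marks $Y\ge0$, with the following properties. Neither the cycles nor the marks depend on $(p_t)$.

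(a) In any cycle during which $p_t\ge p$,
$$
\delta^2\sum_{t\in\text{cycle}}\gamma_t^2\gtrsim\min\{1,\ pY/\delta^2\}^2 .
$$

(b) For $0<u\lesssim1$, we have $\mathbb E_0\min\{1,uY\}^2\gtrsim u\,w_\kappa(u)$.

**Proof.** *Calm stretches.* Let $N=\lceil\delta^{-2}\rceil$. Call $N$ consecutive steps *calm* if the product of the $L_t$ over each subinterval lies in $[1/K_1,K_1]$. The mean and variance of $\ln L_t$ are $O(\delta^2)$. By Kolmogorov's maximal inequality, a stretch is calm with probability at least $1/2$ for a suitable constant $K_1$.

Put $\rho_t=\min\{R_t,1\}$, so that $\gamma_t\ge\rho_t/2$. By (7),
$$
\rho_{t+1}\ge\min\Big\{1,\ \hat q\rho_tL_t+\frac{p}{1+1/\nu}\Big\},\qquad \hat q=\frac q{1+r/\nu}.
$$
Lemma 5.1(b) gives $\hat q^N\gtrsim1$. Iterate this inequality from the start of a stretch, or from the last step at which the minimum equals 1. In a calm stretch starting at $t$, this yields
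$$
\rho_{t+l}\gtrsim\min\{1,\ \rho_t+pl\},\qquad 0\le l\le N. \tag{12}
$$

*Cycles.* A cycle begins with $N$ steps, after which the time is $t_0$, say. Next put
$$
W_0=1,\qquad W_l=\prod_{j=0}^{l-1}qL_{t_0+j},
$$
and wait until $W_l<1/2$. The cycle ends $N$ steps after that. The increments of $\ln W_l$ are bounded and have mean at most $-c\delta^2$. Wald's identity shows that the mean cycle length is $\lesssim\delta^{-2}$.

By (7), $1/R_{t+1}\le1/(qL_tR_t)+r/q$. Therefore
$$
R_{t_0+l}\ge\frac{W_l}{1/R_{t_0}+(r/q)\sum_{j\le l}W_j}. \tag{13}
$$

*High excursions.* For $y\ge1$, let $\tau$ be the first $l$ with $W_l\ge y$ or $W_l<1/2$. Then $W_\tau\le y/\nu$. Define
$$
E_y=\Big\{W_\tau\ge y,\ \ \sum_{l\le\tau}W_l\le K_2\,y/\delta^2\Big\}.
$$
Let $\tilde{\mathbb P}$ tilt each step by the factor $(qL)^\kappa$, which has mean 1. Then
$$
\tilde{\mathbb P}(\tau<\infty,\ W_\tau<1/2)=\mathbb E_0[W_\tau^\kappa;\ W_\tau<1/2]\le1/2 .
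$$

The function $\chi(s)=\ln\mathbb E_0(qL)^s$ vanishes at $0$ and at $\kappa$. Its second derivative is the variance of $\ln L$ under a tilted two-point law, so $\chi''\gtrsim\delta^2$ on $[0,4]$. Hence $\tilde{\mathbb E}[qL]=e^{\chi(\kappa+1)}\ge1+c\delta^2$. Optional stopping gives
$$
c\,\delta^2\,\tilde{\mathbb E}\sum_{l<\tau}W_l\le y/\nu .
$$
In particular $\tau$ is finite under $\tilde{\mathbb P}$. Markov's inequality gives $\tilde{\mathbb P}(E_y)\ge1/4$ for a large constant $K_2$. Changing measure back,
$$
\mathbb P_0(E_y)=\tilde{\mathbb E}[W_\tau^{-\kappa};E_y]\gtrsim y^{-\kappa}.
$$

*The mark.* Let $Y$ be the largest $y\in\{1,2,4,\dots\}$ for which three events occur: the first stretch of the cycle is calm, $E_y$ holds, and the stretch starting at $t_0+\tau$ is calm. Put $Y=0$ if there is no such $y$. All three events are determined within the cycle. They are independent by the strong Markov property, so
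$$
\mathbb P_0(Y\ge y)\gtrsim\min\{1,y^{-\kappa}\}\qquad(y>0).
$$

When they occur, (12) gives $R_{t_0}\gtrsim\min\{1,p/\delta^2\}$. Since $r/q\lesssim\delta^2$, (13) gives $R_{t_0+\tau}\gtrsim\min\{1,py/\delta^2\}$. By (12), this level persists up to a constant for $N$ steps. This proves (a).

For $u\le1$,
$$
\mathbb E_0\min\{1,uY\}^2\gtrsim\int_0^1y\min\{1,(u/y)^\kappa\}\,dy\ge\tfrac12u\,w_\kappa(u).
$$
The range $1<u\lesssim1$ follows by monotonicity. ∎

**Lemma 5.4.** For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\nu)$ with the following property. Run (5) over a block with input $x^*$ and a uniform initial state. If
$$
\mathbb P_0\Big(\delta^2\sum_{t\le B}\gamma_t^2<K\Big)\le\varepsilon/2, \tag{14}
$$
then the rule "read 1 when $\Lambda_B>\varepsilon/2$" misreads either bit with probability at most $\varepsilon$, from either initial state.

**Proof.** If 1 is sent and the initial state is uniform, the error probability is $\mathbb E_0[\Lambda_B;\Lambda_B\le\varepsilon/2]\le\varepsilon/2$. It is thus at most $\varepsilon$ from each initial state.

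If 0 is sent, the outputs have law $\mathbb P_0$ whatever the states are. By Lemma 5.1(a,b), the process $\Lambda_t^{1/2}\exp(c\delta^2\sum_{l\le t}\gamma_l^2)$ is a $\mathbb P_0$-supermartingale for a small $c>0$. The error probability is therefore at most $\varepsilon/2+(\varepsilon/2)^{-1/2}e^{-cK}$, which is at most $\varepsilon$ for large $K$. ∎

### 5.1 Proof of Lemma 4.1

Lemma 5.1(a) gives $D_k\lesssim k\delta^2$. Keeping only the all-zero path in (6) gives $D_k\le-k\ln(1-p)$. Together these yield $D_k\lesssim k\min\{\delta^2,p\}$, which settles the case $\pi>1/4$.

Let $\pi\le1/4$. In Lemma 5.2 we then have $b_t=2p$ and $\sigma_t\le2p/r\le3\pi$.

- If $\kappa\le2$, then (8) with $s=\kappa$ gives $D_k\lesssim kp\,w_\kappa(\pi)$.
- If $2<\kappa\le3$, then $r\asymp\delta^2$. Bounds (8) and (9) give $D_k\lesssim kp\min\{w_2(\pi),\pi/(\kappa-2)\}\lesssim kp\,w_\kappa(\pi)$.
- If $\kappa>3$, then (9) gives $D_k\lesssim k\delta^2\pi^2$.

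By Lemma 5.1(d), each bound is $\lesssim k\mu$. ∎

### 5.2 Proof of Lemma 4.2

**Part I: $\pi\le1/4$ and $\kappa\le3$.** Put $u=p/\delta^2\asymp(\kappa-1)\pi$, and consider $\lceil K_3/(u\,w_\kappa(u))\rceil$ cycles. The sum of $\min\{1,uY\}^2$ over these cycles has mean $\gtrsim K_3$ and variance at most its mean.

Take the constant $K_3$ large. By Chebyshev's inequality and Lemma 5.3(a), these cycles contribute at least $K(\varepsilon_0,\nu)$ to $\delta^2\sum\gamma_t^2$, except with probability $\varepsilon_0/4$. By Markov's inequality they fit, except with probability $\varepsilon_0/4$, into a block of length
$$
B\lesssim\frac1{p\,w_\kappa(p/\delta^2)}. \tag{15}
$$
Hence (14) holds. Since $t^t$ is bounded below for $t>0$, Lemma 5.1(c) gives $w_\kappa(u)\gtrsim w_\kappa(\pi)$. Thus $B\lesssim1/\mu$.

**Part II: the remaining cases.** Let $T=\sum_{t\le B}a_t$, with $B\ge2/(p+r)$. From either initial state,
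$$
\mathbb P(a_t=1)\ge\pi\big(1-(1-p-r)^t\big),\qquad \operatorname{Cov}(a_t,a_{t+l})\le(1-p-r)^l\,\mathbb Ea_t .
$$
Consequently
$$
\mathbb ET\ge\pi B/2,\qquad \operatorname{Var}T\le2\,\mathbb ET/(p+r). \tag{16}
$$

Write $\Delta=\Delta(x^*)$. If 0 is sent, the counting statistic has mean 0 and variance at most $B/(4\Delta^2)$. If 1 is sent, it has mean $\mathbb ET$ and variance at most $B/(4\Delta^2)+\operatorname{Var}T$. Chebyshev's inequality bounds both error probabilities by
$$
\frac4{\Delta^2\pi^2B}+\frac{16}{pB}.
$$
So a block length of order $1/\min\{\delta^2\pi^2,p\}$ suffices. This is $\lesssim1/\mu$ by Lemma 5.1(d), using $\delta^2\pi^2\lesssim r\pi\le p$ when $\kappa>3$. ∎

### 5.3 Proof of Lemma 4.3

*Local statistics.* Put $e_j=\|\Pi_j(\vartheta_j-\theta)\|$. The objective in Step 1 has Hessian $\gtrsim k_0\Pi_j$ on $\Omega$. First-order optimality gives
$$
e_j\lesssim k_0^{-1}\Big\|\sum_{l\le k_0}\phi_{l,j}\big(s_{l,j}-P_{l,j}(\theta)\big)\Big\| .
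$$
The summands are independent, centered and bounded, so $\mathbb Ee_j^4\lesssim k_0^{-2}$.

Taylor expansion of $P_{l,j}(\theta)$ around $\vartheta_j$ gives $v_j=H_j\theta+\xi_j(\vartheta_j)+O(e_j^2)$, where
$$
\xi_j(\vartheta)=\frac1k\sum_{k_0<l\le k-k_0}\frac{\nabla P_{l,j}(\vartheta)\,\big(s_{l,j}-P_{l,j}(\theta)\big)}{P_{l,j}(\vartheta)\big(1-P_{l,j}(\vartheta)\big)} .
$$
These measurements are independent of all the $\vartheta_j$. Hence
$$
\mathbb E\big[\|\xi_j(\vartheta_j)-\xi_j(\theta)\|^2\,\big|\,\vartheta_j\big]\lesssim e_j^2/k .
$$

Let $H=\sum_{j\in U}H_j$ and $v=\sum_{j\in U}v_j$. Let $H^\circ$ be $H$ with every $\vartheta_j$ replaced by $\theta$. Since $U$ is exciting, $H$ and $H^\circ$ are both $\gtrsim I_n$. Also $\|H-H^\circ\|\lesssim\sum_je_j$. It follows that
$$
H^{-1}v-\theta=(H^\circ)^{-1}\sum_{j\in U}\xi_j(\theta)+\zeta,\qquad(\mathbb E\|\zeta\|^2)^{1/2}\lesssim\frac1{\eta k}.
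$$
The first term has mean square $\operatorname{tr}(kH^\circ)^{-1}$. Only $2k_0$ times are omitted from $kH^\circ$, so $\mathcal I_{k,U}(\theta)\le(1+c\eta)kH^\circ$. This gives the first two terms of the claim.

*Communication.* Consider a hop whose input is the correct message. That message depends only on measurements, so it is independent of the link. Decoding fails only if more than $J/8$ blocks are misread. By Lemma 4.2, each block is misread with conditional probability at most $\varepsilon_0$ given the past of that link. The hop therefore fails with probability at most $2^J\varepsilon_0^{J/8}=2^{-J}$.

A union bound over the hops needs no independence between links. Moreover $J+1\gtrsim\eta k\bar\mu$, and the rounding errors are $O(e^{-cJ})$. Since $H\gtrsim I_n$ and $\Omega$ is bounded, rounding and decoding failures add at most $c\,e^{-\eta k\bar\mu/c}$ to the root mean-square error. Projection onto $\Omega$ does not increase the error. ∎

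### 5.4 Proof of Theorem 4.1

If $0<\mu_i^*<\infty$, the upper bound is Lemma 4.3 with $\eta=1/4$ and $\bar\mu=\mu_i^*$. If $\mu_i^*=\infty$, take $U=\{i\}$ and omit Step 2. If $\mu_i^*=0$ or $k<4h$, the bound follows from the boundedness of $\Omega$.

For the lower bound, the divergence between the laws of all measurements at $\theta$ and at $\theta'$ is $O(k\|\theta-\theta'\|^2)$. Le Cam's two-point argument gives $\mathcal R_{k,i}\gtrsim1/k$.

For the exponential term, fix an algorithm and a set $U\ni i$, and start all links in state 0. Let $\mathbb P_\theta$ be the joint law of all measurements, all comparator outputs and the algorithm's randomness up to time $k$. Let $\mathbb Q_\theta$ be their law when every link entering $U$ is permanently off.

Given the measurements and the randomness, the inputs are functions of earlier outputs. By independence of the links, the probability of an array of outputs is a product over links. By (6),
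$$
\frac{d\mathbb P_\theta}{d\mathbb Q_\theta}=\prod_{e\text{ enters }U}\Lambda_{k,e}.
$$
Under $\mathbb Q_\theta$, each entering link meets the conditions of Lemma 4.1. Hence
$$
\mathrm{KL}(\mathbb Q_\theta\|\mathbb P_\theta)=\sum_{e\text{ enters }U}D_{k,e}\lesssim k\sum_{e\text{ enters }U}\mu_e . \tag{17}
$$

Suppose $U$ is not exciting. Choose $\theta,\theta'\in\Omega$ at distance $d\gtrsim1$, with $\theta-\theta'$ orthogonal to $\mathcal X_j$ for all $j\in U$. Then $\theta_{k,i}$ has the same law under $\mathbb Q_\theta$ and $\mathbb Q_{\theta'}$. For one of the two points, say $\theta$, the event $E=\{\|\theta_{k,i}-\theta\|\ge d/2\}$ has $\mathbb Q_\theta(E)\ge1/2$. Data processing gives
$$
\mathrm{KL}(\mathbb Q_\theta\|\mathbb P_\theta)\ge\tfrac12\ln\frac1{\mathbb P_\theta(E)}-\ln2,
$$
and therefore
$$
\mathbb E_\theta\|\theta_{k,i}-\theta\|^2\ge\frac{d^2}{16}\exp\big(-2\,\mathrm{KL}(\mathbb Q_\theta\|\mathbb P_\theta)\big). \tag{18}
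$$

If $\mu_i^*<\infty$, let $U$ consist of $i$ and the sensors that reach it through links with $\mu_e>\mu_i^*$. This set is not exciting, and every link entering it has $\mu_e\le\mu_i^*$. Now (17) and (18) give the exponential term. ∎

**Remark 5.1.** If receivers observe their link states, Theorem 4.1 holds with the rates $\min\{\pi\delta^2,p\}=\pi\min\{\delta^2,p+r\}$. For the lower bound, $\mathbb Q_\theta$ either keeps an entering link off, at divergence cost $-k\ln(1-p)$, or keeps its state law and replaces its outputs by noise, at cost $O(k\pi\delta^2)$. For the upper bound, (16) shows that a block of length $O(1/\min\{\pi\delta^2,p\})$ contains any prescribed constant multiple of $\delta^{-2}$ active steps with probability $1-\varepsilon_0/2$. Counting over those steps replaces Lemma 4.2.

### 5.5 Proof of Theorem 4.2

If $U=\{i\}$, omit Step 2. Otherwise let $\bar\mu$ be the smallest rate of a fast link, so that $U=U_i(\bar\mu)$ for large $k$. Choose $\eta\to0$ so slowly that $\eta\sqrt k\to\infty$ and $\eta k\bar\mu/\ln k\to\infty$. Lemma 4.3 gives the upper bound, since $\mathcal I_{k,U}/k$ is uniformly positive definite and Lipschitz in $\theta$.

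For the lower bound, note that every link entering $U$ is slow. By (17) and Pinsker's inequality, the total variation distance between $\mathbb P_\theta$ and $\mathbb Q_\theta$ tends to zero, uniformly over $\theta$ and over algorithms. Under $\mathbb Q_\theta$, the estimate is a randomized function of the measurements of $U$.

Every subsequence has a further subsequence along which $\mathcal I_{k,U}(\theta_0)/k\to\mathcal J>0$. The measurements are independent Bernoulli variables. Their probabilities stay away from 0 and 1 and have uniformly Lipschitz gradients. Taylor expansion and Lindeberg's theorem therefore give local asymptotic normality at $\theta_0$, with information $\mathcal J$.

For such experiments, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for every estimator sequence and every $b>0$,
$$
\liminf_k\sup_{\|\theta-\theta_0\|\le k^{-1/4}}\mathbb E_{\mathbb Q_\theta}\min\{k\|\theta_{k,i}-\theta\|^2,b\}\ge\mathbb E\min\{\|Z\|^2,b\},
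$$
where $Z\sim N(0,\mathcal J^{-1})$. The loss is bounded, so the same holds under $\mathbb P_\theta$. Letting $b\to\infty$ finishes the proof. ∎

### 5.6 Proof of Theorem 4.3

In this proof constants may depend on the links.

**Necessity in (i).** Let $U$ be the set in the statement, and suppose it is not exciting. A link entering $U$ is not lasting. Hence $p_t\to0$ on this link, and $b_t=2p_t$ eventually in Lemma 5.2.

The sequence $\sigma_t$ is bounded and $b_t\le\sigma_t$. Using (8) when $\kappa\le2$ and (9) when $\kappa>2$,
$$
\sup_kD_k\lesssim\sum_t\sigma_tw_\kappa(\sigma_t).
$$
The function $\Phi(u)=\int_0^uw_\kappa$ is convex and vanishes at 0. By Lemma 5.1(c), $\Phi(u)\asymp u\,w_\kappa(u)\asymp\Phi(ru)$. The weights $rq^l$ sum to 1, so Jensen's inequality gives
$$
\sum_t\sigma_tw_\kappa(\sigma_t)\lesssim\sum_t\Phi(r\sigma_t)\le\sum_t\Phi(b_t)<\infty .
$$
The divergence in (17) thus stays bounded. By (18), the error at one of two fixed parameters does not tend to zero.

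**Sufficiency in (i).** Take a lasting link, and start its filter at any time with input $x^*$. We claim that $\sum_t\gamma_t^2=\infty$ almost surely under $\mathbb P_0$.

If $\kappa>2$, this follows from $\gamma_t\ge p_t$ and $\sum_tp_t^2=\infty$. Let $\kappa\le2$. By the strong law of large numbers, there is an integer $K_4$ such that the $l$th cycle eventually ends before time $K_4l$. By Lemma 5.3, that cycle then contributes at least a constant times $\min\{1,p_{K_4l}Y_l\}^2$. These variables are independent and bounded, and their means are $\gtrsim\lambda_{K_4l}$. Since $\lambda_k$ is nonincreasing, the means have an infinite sum. The variables therefore have an infinite sum almost surely, which proves the claim.

By Lemma 5.4, from any starting time one bit can be sent over a lasting link in a finite block of deterministic length, with arbitrarily small error.

Now work in epochs. Epoch $l$ starts at time $k_l$. The sensors of $U$ perform Step 1 with horizon $k_l$ and $\eta=1/4$, and round each entry to $l$ bits. They forward the result bit by bit, with total error probability at most $1/l$. Sensor $i$ performs Step 3 and keeps the estimate until the next epoch ends. By Section 5.3, its mean-square error is $O(1/k_l+1/l)$, which tends to zero.

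**Part (ii).** Up to the horizon $k$ we have $p_t\ge p_k$. Condition (14) with $\varepsilon=\varepsilon_0$ therefore holds for a block length $B\lesssim1/\lambda_k$. For $\kappa>2$ this follows from $\gamma_t\ge p_k$, and for $\kappa\le2$ from the derivation of (15). Use the detector of Lemma 5.4 in Algorithm 1. The proof of Lemma 4.3 then applies with the rates $\lambda_{k,e}$, and $\eta$ is chosen as in Section 5.5.

The statements about power laws follow from (4). ∎

## 6. Numerical example

This section evaluates the formulas and involves no simulation. Take six sensors on a directed ring, with $n=3$. Sensors $j$ and $j+3$ observe only the $j$th coordinate. No sensor is exciting alone, so with identical links $\mu_i^*=\mu$.

Let the channel noise be standard Gaussian, with $C_e=0$ and $G_e(A)=0.8$. Then
$$
\delta=0.3,\qquad M(s)=\tfrac12(1.6^s+0.4^s),\qquad r=1-M(\kappa)^{-1/\kappa}\quad(\kappa<\infty).
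$$

| Mean burst length $1/r$ (rounded) | $\kappa$ | Order of $\mu$ as $\pi\to0$ | Threshold $\beta^*$ |
|---|---|---|---|
| below 7.02 | above 2 | $\pi^2$ | $1/2$ |
| 7.02 | 2 | $\pi^2\ln(1/\pi)$ | $1/2$ |
| 12.1 | 1.5 | $\pi^{1.5}$ | $2/3$ |
| 22.4 | 1.25 | $\pi^{1.25}$ | $4/5$ |
| 53.5 | 1.1 | $\pi^{1.1}$ | $10/11$ |

For small $\mu$, the exponential term in Theorem 4.1 falls below $1/k$ after a time of order $\mu^{-1}\ln(1/\mu)$. Networks with the same union graph, noise and availability can therefore have transients that differ by a power of $1/\pi$.

## 7. Conclusion

For independent two-state links with unobserved failures, the effective rate (3) captures the joint effect of noise, availability and switching speed on the best achievable mean-square error. Availability enters through an exponent between 1 and 2, and the same exponent sets the threshold for consistency under decreasing activity.

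The constants in the exponential term of Theorem 4.1 are not matched, and adaptation to unknown link parameters is not treated. The upper bound of Lemma 4.3 extends to dependent links, but the lower bounds use independence. When links fail together, one link can reveal the bursts of another, and the exact rate in that setting remains open.
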